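\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mP}{\bm{P}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Pivot Formula for\\ Random Walk Centrality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random walk centrality of a node is the expected time that a random walk
needs to reach it from a stationary start. For connected undirected graphs,
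Liu, Xie, Zehmakan, and Zhang expressed the centralities of all nodes through
one column of the pseudo-inverse of the normalized Laplacian, indexed by a
pivot node, and the diagonal of the inverse of the submatrix that omits the
pivot. The derivations known to us prove two separate identities for a diagonal
entry of the pseudo-inverse and then eliminate that entry. In this paper, we
obtain the formula in one step, by factoring a difference of two squares. The
proof starts from the first-step equations for hitting times and covers every
node and every pivot. It uses no electrical networks, no spectral expansion,
and no previously known formula for the centrality.
\end{abstract}

\begin{IEEEkeywords}
Random walk centrality, hitting time, normalized Laplacian, pseudo-inverse,
quadratic form.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{anking} the nodes of a network by importance is a basic task
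of graph mining. One way to do so is to ask how quickly a random walker finds
each node. This idea leads to random walk centrality
(RWC)~\cite{NoRi04,MaMaGi15,Ki16}, which for a stationary start is the mean of
the hitting times to a node under the stationary distribution.

Evaluating RWC at all nodes is expensive on large graphs. The approximation
method of Zhang et al.~\cite{ZhXuZh20} solves $O(\log n/\epsilon^2)$ Laplacian
systems for a graph with $n$ nodes and an error parameter $\epsilon$. Liu et
al.~\cite{LiXiZeZh25} replaced these by a single system, together with an
estimate of the diagonal of an inverse submatrix. Both of their algorithms rest
on one identity for connected undirected
graphs~\cite[Theorem~III.1]{LiXiZeZh25}, which they single out as their central
theoretical result. We call it the \emph{pivot formula}.

The known routes to this formula have two stages. The first identifies the RWC
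of a node $u$ with a scaled diagonal entry of the pseudo-inverse of the
normalized Laplacian. The second relates that entry to the inverse submatrix,
through effective resistance or through a block matrix computation. The entry
is then eliminated, and it is absent from the final formula.

In this paper, we bypass both stages. The scaled centrality of $u$ and the
corresponding diagonal entry of the inverse submatrix are values of the same
quadratic form at two vectors. These vectors solve linear systems with the same
unit source at $u$. When we factor the difference of the two values, that source
cancels from one factor, and only the pivot column of the pseudo-inverse is
left.

The paper contributes the following.
\begin{itemize}
\item We give a self-contained proof of the pivot formula for every connected
undirected graph with at least two nodes, with no separate argument for the
pivot itself.
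\item The classical expression of RWC through the pseudo-inverse, which the
original proof takes as an input, comes out as a special case.
\end{itemize}
The formula is due to~\cite{LiXiZeZh25}, and our ingredients are classical;
what we offer is a shorter argument. The algorithms of~\cite{LiXiZeZh25} and
their error bounds are not treated here.

\noindent\textbf{Roadmap.} Section~\ref{sec:pre} collects the definitions and
reviews the existing proofs. Section~\ref{sec:proof} states and proves the
formula. Section~\ref{sec:related} traces the ideas to their sources, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
This section records everything that the proof uses, and then describes the
arguments with which it should be compared.

\subsection{Notations}
Vectors and matrices are indexed by nodes. We write $z_i$ for an entry of a
vector $\vz$, $\mM_{ij}$ for an entry of a matrix $\mM$, and $\ve_i$ for the
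unit vector at node $i$. Deleting row $v$ and column $v$ of $\mM$ gives
$\mM_v$. If $\mM_v$ is invertible, we regard $\mM_v^{-1}$ as an $n\times n$
matrix by filling row $v$ and column $v$ with zeros. In particular
$(\mM_v^{-1})_{vv}=0$, which is also the convention of~\cite{LiXiZeZh25}.

\subsection{Graph and Corresponding Matrices}
Let $\calG=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and $m$
edges. Let $\mA$ be its adjacency matrix, $d_i$ the degree of node $i$, and
$\mD$ the diagonal matrix of degrees. The Laplacian is $\mL=\mD-\mA$, and the
normalized Laplacian is the symmetric matrix $\calL=\mD^{-1/2}\mL\mD^{-1/2}$.
Put
\[
\mP_{ij}=\frac{\mA_{ij}}{d_i},\qquad
\pi_i=\frac{d_i}{2m},\qquad
s_i=\sqrt{\pi_i}.
\]
Thus $\vs$ is a unit vector with positive entries. By the definition of
$\calL$, if $z_i=s_if_i$ for all $i$, then
\begin{equation}\label{eq:action}
(\calL\vz)_i=s_i\Big(f_i-\sum_j\mP_{ij}f_j\Big).
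\end{equation}
Taking $f$ constant gives $\calL\vs=\zero$, so every vector $\calL\vz$ is
orthogonal to $\vs$.

The submatrix $\calL_v$ is positive definite, and hence invertible, for every
node $v$. Indeed,
\[
\vz^\top\calL\vz=\sum_{\{i,j\}\in E}
\Big(\frac{z_i}{\sqrt{d_i}}-\frac{z_j}{\sqrt{d_j}}\Big)^2,
\]
and by connectivity this is positive when $z_v=0$ and $\vz\ne\zero$.

The Moore--Penrose pseudo-inverse $\calL^\dagger$ is the symmetric matrix that
inverts $\calL$ on its range and vanishes on its kernel. We need only two
immediate consequences:
\begin{equation}\label{eq:pinv}
\calL\calL^\dagger\calL=\calL,\qquad \calL^\dagger\vs=\zero.
\end{equation}

\subsection{Random Walk Centrality}
The random walk on $\calG$ steps from $i$ to $j$ with probability $\mP_{ij}$,
and $(\pi_i)_{i\in V}$ is its stationary distribution. The \emph{hitting time}
$\calH_{iu}$ is the expected first time at which the walk started at $i$ is at
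$u$. It is finite because $\calG$ is finite and connected. We have
$\calH_{uu}=0$, and conditioning on the first step gives
\begin{equation}\label{eq:first}
\calH_{iu}-\sum_j\mP_{ij}\calH_{ju}=1\qquad(i\ne u).
\end{equation}
The \emph{random walk centrality} of $u$ is
\[
\calH_u=\sum_i\pi_i\calH_{iu}.
\]

\subsection{Existing Proofs}\label{sec:existing}
With $c=\sqrt{d_u/d_v}$, the derivations known to us combine the two identities
\begin{align}
\pi_u\calH_u&=(\calL^\dagger)_{uu},\label{eq:A}\\
(\calL_v^{-1})_{uu}&=(\calL^\dagger)_{uu}-2c(\calL^\dagger)_{uv}
+c^2(\calL^\dagger)_{vv}.\label{eq:B}
\end{align}
Liu et al.~\cite{LiXiZeZh25} quote Eq.~\eqref{eq:A} from~\cite{Lo93,Be16}. They
prove Eq.~\eqref{eq:B} by expressing an effective resistance in two ways. One
expression comes from Kirchhoff's and Ohm's laws and a Green's function. The
other is a quoted formula in terms of $\mL_v^{-1}$, which is then converted to
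$\calL_v^{-1}$.

A shorter route can be assembled from the literature. Eq.~\eqref{eq:B} is a
diagonal entry of a matrix identity of Boley~\cite[Theorem~1(b)]{Bo21}, which
is verified by block multiplication from
$\calL^\dagger\calL=\mI-\vs\vs^\top$. Eq.~\eqref{eq:A} follows by solving
Eq.~\eqref{eq:first} with a generalized inverse~\cite{Hu11}, fixing the free
constant from $\calH_{uu}=0$, and averaging the resulting hitting times. This
is the simplest earlier route that we know. It still needs a separate
computation for each identity. The proof below uses neither
Eq.~\eqref{eq:A} nor Eq.~\eqref{eq:B}.

\section{New Proof of the Pivot Formula}\label{sec:proof}
Why should one column of $\calL^\dagger$ suffice for all nodes? The answer is
the cancellation in the last display of the following proof.

\begin{theorem}[Liu et al.~{\cite[Theorem~III.1]{LiXiZeZh25}}]\label{thm:main}
Let $\calG=(V,E)$ be a connected undirected graph with at least two nodes. For
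every pivot $v\in V$ and every node $u\in V$,
\begin{equation}\label{eq:main}
\calH_u=\frac{1}{\pi_u}\Big((\calL_v^{-1})_{uu}
-\frac{d_u}{d_v}(\calL^\dagger)_{vv}
+2\frac{\sqrt{d_u}}{\sqrt{d_v}}(\calL^\dagger)_{uv}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $c=s_u/s_v=\sqrt{d_u/d_v}$. Define $\vx$ by $x_i=-s_us_i\calH_{iu}$, and
let $\vg=\calL_v^{-1}\ve_u$. Then
\begin{equation}\label{eq:systems}
\calL\vx=\ve_u-s_u\vs,\qquad \calL\vg=\ve_u-c\,\ve_v.
\end{equation}
Indeed, the first equation holds at every $i\ne u$ by
Eqs.~\eqref{eq:action} and~\eqref{eq:first}, and the second holds at every
$i\ne v$ by the definition of $\vg$. In each equation both sides are orthogonal
to the positive vector $\vs$, so they also agree at the remaining node.

Since $x_u=g_v=0$, Eq.~\eqref{eq:systems} gives
\[
\vx^\top\calL\vx=-s_u\vs^\top\vx=\pi_u\calH_u,\qquad
\vg^\top\calL\vg=g_u=(\calL_v^{-1})_{uu}.
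\]
Subtract and factor, using symmetry and
Eqs.~\eqref{eq:pinv} and~\eqref{eq:systems}:
\begin{align*}
&\pi_u\calH_u-(\calL_v^{-1})_{uu}\\
&\quad=(\vx+\vg)^\top\calL\calL^\dagger\calL\,(\vx-\vg)\\
&\quad=(2\ve_u-c\,\ve_v-s_u\vs)^\top\calL^\dagger(c\,\ve_v-s_u\vs)\\
&\quad=2c(\calL^\dagger)_{uv}-c^2(\calL^\dagger)_{vv}.
\end{align*}
This is Eq.~\eqref{eq:main}.
\end{proof}

\begin{remark}[The pivot itself]
The proof does not assume $u\ne v$. For $u=v$ we have $\vg=\zero$ and $c=1$,
and the last display reads $\pi_u\calH_u=(\calL^\dagger)_{uu}$. Since the pivot
is arbitrary, this proves Eq.~\eqref{eq:A} for all nodes.
\end{remark}

\begin{remark}[Bipartite and weighted graphs]
Convergence of the walk is never used, so $\calG$ may be bipartite. The proof
also applies unchanged to connected undirected graphs with positive edge
weights. In that case $\mA$ holds the weights, $d_i$ is the weighted degree,
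$2m$ stands for $\sum_id_i$, and each term of the sum over edges in
Section~\ref{sec:pre} carries its weight.
\end{remark}

\section{Related Work}\label{sec:related}
Eq.~\eqref{eq:A} is classical. It follows from the spectral formula for hitting
times in Lov\'asz~\cite{Lo93}, and it appears in terms of the fundamental
matrix in Aldous and Fill~\cite[Section~2.2]{AlFi02} and in terms of the
discrete Green's function in Beveridge~\cite{Be16}. The first system in
Eq.~\eqref{eq:systems} is the normalized form of the observation of Chandra et
al.~\cite{ChRaRuSmTi96} that hitting times are electrical potentials.
Recovering its last equation from stationarity is a standard step in the theory
of Markov chains~\cite{KeSn60}, where it yields the mean return time $1/\pi_u$.
A quadratic-form expression for RWC in terms of $\mL^\dagger$ was given by
Zhang et al.~\cite{ZhXuZh20}; the proof in~\cite[Lemma~3.2]{XiXuZhZh24} obtains
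it from Tetali's resistance formula for hitting times~\cite{Te91}.

The second system in Eq.~\eqref{eq:systems} is the usual description of a unit
current from $u$ to $v$, and its quadratic form is the energy of that current,
up to scaling. Angriman et al.~\cite{AnPrGrMe20} used the resulting resistance
identity to recover the diagonal of $\mL^\dagger$ from one pivot column, which
is the unnormalized counterpart of Eq.~\eqref{eq:B}. Liao et
al.~\cite[Theorem~3.2]{LiLiDaChWa23} expressed all of $\calL^\dagger$ through
$\calL_v^{-1}$. The identity of Boley~\cite{Bo21}, which goes back
to~\cite{BoRaZh11}, gives every entry of $\calL_v^{-1}$ and also covers strongly
connected directed graphs. It is therefore more general than Eq.~\eqref{eq:B},
and our argument, which relies on symmetry, does not replace it.

Thus the two systems and their quadratic forms are known. The step that we have
not seen elsewhere is to factor the difference of the two forms, which gives
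the pivot formula without solving for the hitting times or evaluating either
form in terms of $\calL^\dagger$.

\section{Conclusion}\label{sec:conclusion}
We proved the pivot formula for RWC on connected undirected graphs from the
first-step equations and two elementary properties of the pseudo-inverse. The
argument consists of two linear systems and one factorization. It also explains
the shape of the formula: the two systems share their source at $u$, so their
difference involves only the pivot and a vector that the pseudo-inverse
annihilates.

\end{document}
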